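\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\Upd}{\mathtt{Update}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Analysis of the Update-and-Stabilize Framework\\
for Nonnegative Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fujishige, Kitahara, and V\'egh introduced the Update-and-Stabilize framework,
a family of active set methods that contains the Lawson--Hanson algorithm. For
nonnegative least squares, they proved an iteration bound that is polynomial in
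the dimension and in the circuit imbalance measure.

We give a simpler proof. We sort the variables by their values in the output of
the algorithm, and label each major cycle by the position of the first nonzero
entry of the gradient. For an $m\times n$ matrix only $m$ labels are possible,
and the label determines the optimality gap up to a polynomial factor. Since
the gap decreases geometrically, no label occurs often. The argument also
improves the bound on the number of major cycles, by a factor $n/m$ for
projected gradient updates and by $(n/m)^2$ for the Lawson--Hanson algorithm.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{nonnegative least squares (NNLS)} problem
\begin{equation}\label{eq:P}\tag{P}
\text{Minimize }\tfrac12\|Ax-b\|^2\text{ subject to }x\ge\zero,\ x\in\R^n,
\end{equation}
for a matrix $A\in\R^{m\times n}$ of rank $m\ge1$ and a vector $b\in\R^m$.
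The Update-and-Stabilize framework of Fujishige, Kitahara, and V\'egh
\cite{FKV} solves \eqref{eq:P} in \emph{major cycles}. Each consists of one
first order update, followed by \emph{minor cycles} that lead to a
\emph{stable} point, one that is optimal on its own support. With coordinate
updates and initial point $\zero$, this is the algorithm of Lawson and Hanson
\cite[Chapter 23]{LH}.

The main theorem of \cite{FKV} bounds the number of cycles in terms of the
circuit imbalance measure $\kappa$ of $(A\mid -I)$, independently of $b$. It
assumes that the minor cycles use a cycle-free centroid mapping (see
Section~\ref{sec:centroid}). Under the same assumption, we give a short proof
of somewhat stronger bounds (Theorem~\ref{thm:main}). The table compares the
two results for the initial point $\zero$. Every entry is to be multiplied by
$O(\kappa^2\|A\|^2\log(n+\kappa))$, and we recall that $m\le n$.

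\begin{center}
\begin{tabular}{lcc}
\hline
 & \cite[Theorem 4.1]{FKV} & This paper\\
\hline
Projected gradient updates, major cycles & $nm^2$ & $m^3$\\
Projected gradient updates, minor cycles & $n^2m^2$ & $nm^3$\\
Coordinate updates, major and minor cycles & $n^2m^2$ & $m^4$\\
\hline
\end{tabular}
\end{center}

\paragraph{Overview of the proof}
The algorithm is easily seen to be finite, so we may use its output $x^*$ in
the analysis. Sort the variables so that $x^*(1)\ge\dots\ge x^*(n)$. Consider a
stable iterate $x$ with optimality gap $\rho^2/2>0$, and let $i$ be the first
position where its gradient is nonzero. Gradients lie in the row space of $A$,
so there are only $m$ possibilities for $i$. Moreover, $x^*(i)$ and $\rho$
agree up to a polynomial factor. The value $x^*(i)$ cannot be much larger than
$\rho$, because $x(i)=0$ and the remaining steps are bounded by a geometric
series. It cannot be much smaller, because the gap is bounded by the inner
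product of the negative gradient with $x^*$, which involves only
$x^*(i),\dots,x^*(n)$. Hence $\rho$ is confined to $m$ intervals, and it
crosses each of them at a geometric rate.

The only earlier proof that we know of is the one in \cite{FKV}. From it we
keep the circuit estimate, the finiteness argument, and the derivation of
geometric convergence; all three are proved below. What we replace is the
passage from geometric convergence to the iteration bound. In \cite{FKV}, this
passage has four stages:
\begin{enumerate}
\item The updates are shown to be cycle-free, and the squared length of each
update and each centroid step is bounded by the decrease of the objective in
that step (Lemmas 3.6, 4.2, and 4.3 there).
\item These estimates are combined over $t$ steps, and then over successive
blocks of steps (Lemmas 4.4 and 4.8).
\item This yields a set of variables that remain positive forever
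(Lemma 4.10).
\item The set is shown to grow, by truncating a later iterate to the support
of an earlier one and deriving a contradiction (Lemma 4.9 and the proof of
Theorem 4.1).
\end{enumerate}
Step lengths affect only the logarithmic factor. We can therefore replace the
first two stages by a crude bound in terms of the current gap, summed as a
geometric series. The labels make the last two stages unnecessary: no set of
variables is tracked, and no truncated point is constructed.

\paragraph{Proximity arguments and geometric convergence}
Comparing individual variables with a shrinking error is a classical route to
strongly polynomial bounds, developed for network flows by Tardos
\cite{Tardos}, Fujishige \cite{Fujishige}, and Orlin \cite{Orlin}. Ye \cite{Ye}
and Kitahara and Mizuno \cite{KM} used it for the simplex method. Our count
belongs to this tradition. Apart from \cite{FKV}, it is closest to the work of
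Dadush, Koh, Natura, and V\'egh \cite{DKNV} on circuit walks. They compare the
coordinates of a target vertex with a geometrically decreasing gap, and they
also use rank to measure progress. Bounding the distance of a descent sequence
from its limit in terms of the current gap is standard in the study of
{\L}ojasiewicz inequalities; see Bolte et al.~\cite{BNPS}.

\subsection{Further related work}

Necoara, Nesterov, and Glineur \cite{NNG} derived linear convergence of first
order methods for problems such as \eqref{eq:P} from Hoffman's bound
\cite{Hoffman}. For coordinate updates we measure distances in the $\ell_1$
norm, as Nutini et al.~\cite{Nutini} do for greedy coordinate descent.
Background on circuit imbalances can be found in \cite{ENV}.

The Lawson--Hanson algorithm is a close relative of Wolfe's method
\cite{Wolfe}. De Loera, Haddock, and Rademacher \cite{DHR} proved an
exponential lower bound for one insertion rule of the latter. Disser and Mosis
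\cite{DM} recently did so for Wolfe's original rule and for the Lawson--Hanson
algorithm. Thus, the number of Lawson--Hanson iterations is not bounded by any
polynomial in $m$ and $n$ alone.

\section{Preliminaries}

\paragraph{Notation}
We write $x(i)$ for the $i$th entry of a vector, $\supp(x)$ for its support,
$e_j$ for the $j$th unit vector, and $A^j$ for the $j$th column of $A$. A norm
without a subscript is the Euclidean norm of a vector or the spectral norm of a
matrix. The terminology is that of \cite{FKV}, specialized to NNLS.

\subsection{Elementary vectors and circuits}

A nonzero vector of a subspace $W$ is \emph{elementary} if its support is
inclusion-wise minimal among the nonzero vectors of $W$. A vector $h$
\emph{conforms to} $v$ if $h(i)v(i)>0$ for all $i\in\supp(h)$. The following
classical fact is the only result that we quote without proof.

\begin{lemma}[Rockafellar \cite{Rockafellar}; see also
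{\cite[Lemma 2.3]{DKNV}}]\label{lem:conformal}
Each vector $v$ of a subspace $W$ is a sum of at most $\dim W$ elementary
vectors of $W$ that conform to $v$.
\end{lemma}

Let $\cX_A:=\ker(A\mid -I)=\{(v,Av)\mid v\in\R^n\}$. The \emph{circuit
imbalance measure} $\kappa=\kappa(\cX_A)$ is the largest ratio between the
absolute values of two nonzero entries of an elementary vector of $\cX_A$.
Since $(e_j,A^j)$ is elementary, the nonzero entries of $A$ have absolute
values in $[1/\kappa,\kappa]$. Therefore,
\begin{equation}\label{eq:normA}
1/\kappa\le\|A\|\le\sqrt{mn}\,\kappa .
\end{equation}

By Lemma~\ref{lem:conformal}, any $v\in\R^n$ can be written as $v=\sum_k h^k$
with at most $n$ terms, where each $(h^k,Ah^k)$ is elementary in $\cX_A$ and
conforms to $(v,Av)$. The vector $v$ is \emph{cycle-free} if no such
decomposition has a term with $Ah^k=\zero$. The next lemma is a variant of
\cite[Lemmas 2.3 and 2.7]{FKV}.

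\begin{lemma}\label{lem:circuit}
Let $p\in\{1,2\}$ and $K_p:=m^{1/2+1/p}\kappa$. For every $v\in\R^n$ there is a
vector $\bar v$, lying coordinatewise between $\zero$ and $v$, such that
\[
A\bar v=Av\qquad\text{and}\qquad\|\bar v\|_p\le K_p\|Av\| .
\]
If $v$ is cycle-free, we can take $\bar v=v$.
\end{lemma}

\begin{proof}
Decompose $v$ as above, and let $\bar v$ be the sum of the terms with
$Ah^k\ne\zero$. Only the norm bound needs an argument. An elementary vector of
$\cX_A$ has at most $m+1$ nonzero entries, since $(A\mid -I)$ has $m$ rows. So
each retained $h^k$ has at most $m$ nonzero entries, each of absolute value at
most $\kappa\|Ah^k\|_1$. By conformity,
\[
\|\bar v\|_p\le m^{1/p}\kappa\sum_k\|Ah^k\|_1=m^{1/p}\kappa\|Av\|_1
\le K_p\|Av\| .\qedhere
\]
\end{proof}

\subsection{Optimal solutions and the gap}

For $x\ge\zero$ and any optimal solution $\bar x$ of \eqref{eq:P}, define
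\[
\rho(x):=\sqrt{\|Ax-b\|^2-\|A\bar x-b\|^2},\qquad
g^x:=A^\top(Ax-b),\qquad z^x(i):=\max\{-g^x(i),0\}.
\]
Thus, $\rho(x)^2/2$ is the optimality gap and $g^x$ is the gradient. Expanding
the square gives
\begin{equation}\label{eq:expand}
\rho(y)^2=\rho(x)^2+2\pr{g^x}{y-x}+\|Ay-Ax\|^2\qquad\text{for all }x,y\ge\zero.
\end{equation}
Optimality of $\bar x$ implies $\pr{g^{\bar x}}{y-\bar x}\ge0$, and so the case
$x=\bar x$ yields
\begin{equation}\label{eq:growth}
\|Ay-A\bar x\|\le\rho(y)\qquad\text{for all }y\ge\zero.
\end{equation}

\subsection{The centroid mapping}\label{sec:centroid}

A \emph{centroid mapping} assigns to each $x\ge\zero$ a point
\[
\Psi(x)\in\arg\min\{\|Ay-b\|\mid y\in\R^n,\ \supp(y)\subseteq\supp(x)\},
\]
in such a way that $\Psi(\Psi(x))=\Psi(x)$ whenever $\Psi(x)\ge\zero$. It is
\emph{cycle-free} if all the vectors $\Psi(x)-x$ are cycle-free. The fixed
points of $\Psi$ are called \emph{stable}.

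Let $x$ be stable. Then $g^x$ vanishes on $\supp(x)$, and hence so does $z^x$.
Outside $\supp(x)$ we have $-g^x\le z^x$ and $\bar x-x\ge\zero$. Taking
$y=\bar x$ in \eqref{eq:expand}, we obtain
\begin{equation}\label{eq:convex}
\rho(x)^2\le2\pr{z^x}{\bar x-x}\qquad
\text{for every stable $x$ and every optimal $\bar x$.}
\end{equation}

\section{The Update-and-Stabilize Framework}

Algorithm~\ref{alg} restates the method of \cite{FKV} for \eqref{eq:P}. The
iterations of the outer loop are the major cycles, and those of the inner loop
are the minor cycles.

\begin{algorithm}[htb]
\caption{Update-and-Stabilize \cite{FKV}}\label{alg}
\DontPrintSemicolon
$x\gets$ any nonnegative initial point\;
\Repeat{$x=\Upd(x)$}{
  $x\gets\Upd(x)$\;
  \While{$\Psi(x)\ne x$}{
    $\alpha\gets\max\{\beta\in[0,1]\mid x+\beta(\Psi(x)-x)\ge\zero\}$\;
    $x\gets x+\alpha(\Psi(x)-x)$\;
  }
}
\Return{$x$}\;
\end{algorithm}

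\paragraph{The Update subroutine}
Write $z=z^x$. If $z=\zero$, then $\Upd(x):=x$. Otherwise, the \emph{projected
gradient update} takes the direction $d:=z$, and the \emph{coordinate update}
takes $d:=z(j)e_j$ for a largest entry $z(j)$ of $z$. In both cases
$\pr{Ax-b}{Ad}=\pr{g^x}{d}=-\|d\|^2$, so $Ad\neq\zero$. Exact line search gives
\[
y=\Upd(x):=x+\frac{\|d\|^2}{\|Ad\|^2}\,d .
\]
At stable points, these are the rules (9) and (10) of \cite{FKV}. Substituting
into \eqref{eq:expand}, we get
\begin{equation}\label{eq:decrease}
\rho(x)^2-\rho(y)^2=\frac{\|d\|^4}{\|Ad\|^2}=\|d\|\cdot\|y-x\|
\ge\frac{\|d\|^2}{\|A\|^2}.
\end{equation}

The following basic properties are also observed in \cite{FKV}.

\begin{lemma}\label{lem:finite}
Algorithm~\ref{alg} never increases $\rho$, and it returns an optimal solution
after a finite number $T$ of major cycles. A major cycle has at most $n$ minor
cycles. With coordinate updates and initial point $x^0$, there are at most
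$2T+|\supp(x^0)|$ minor cycles in total.
\end{lemma}

\begin{proof}
By convexity, a minor cycle does not increase $\rho$. It adds nothing to the
support. If $\alpha<1$, it removes an index from the support; if $\alpha=1$, it
reaches a stable point and ends the major cycle. Since $\zero$ is stable, and a
coordinate update adds at most one index to the support, both counts of minor
cycles follow.

By \eqref{eq:decrease}, the stable points that end the major cycles have
strictly decreasing values of $\rho$. The value at a stable point depends only
on its support, so $T$ is finite. The output is stable and has $z=\zero$, so it
is optimal by \eqref{eq:convex}.
\end{proof}

\section{Analysis}

We now prove the following theorem. As $m\le n$ and $\kappa\|A\|\ge1$, it
implies all the bounds of \cite[Theorem 4.1]{FKV}.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with a cycle-free centroid mapping from any
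$x^0\ge\zero$, and let $\Lambda:=\kappa^2\|A\|^2\log(n+\kappa)$. It returns an
optimal solution of \eqref{eq:P} after
\begin{itemize}
\item $O(m^3\Lambda)$ major cycles and $O(nm^3\Lambda)$ minor cycles with
projected gradient updates;
\item $O(m^4\Lambda)$ major cycles and $O(m^4\Lambda)+|\supp(x^0)|$ minor
cycles with coordinate updates.
\end{itemize}
\end{theorem}

Throughout, $x^*$ denotes the output of the run. Let $p=2$ for projected
gradient updates, where $d=z$, and $p=1$ for coordinate updates, where
$\|d\|=\|z\|_\infty$. In either case, $\|z\|_\infty\le\|d\|$, and
$\pr{z}{v}\le\|d\|\cdot\|v\|_p$ for all $v$. We set
\[
K:=K_p\qquad\text{and}\qquad R:=8K^2\|A\|^2,
\]
and note that $K\|A\|\ge1$ by \eqref{eq:normA}.

\subsection{Progress and movement in one major cycle}

\begin{lemma}\label{lem:cycle}
If a major cycle leads from a stable point $x$ with $z^x\ne\zero$ to the point
$x'$, then
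\[
\rho(x')\le(1-1/R)\,\rho(x)\qquad\text{and}\qquad\|x'-x\|\le4nK\rho(x).
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho(x)$ and $y=\Upd(x)$. Apply Lemma~\ref{lem:circuit} to
$v=x^*-x$. The point $x+\bar v$ is nonnegative and $A(x+\bar v)=Ax^*$, so it is
optimal. By \eqref{eq:convex} and \eqref{eq:growth},
\[
\rho^2\le2\pr{z^x}{\bar v}\le2\|d\|\cdot K\|Ax^*-Ax\|\le2K\|d\|\rho .
\]
Thus, $\|d\|\ge\rho/(2K)$. With this, \eqref{eq:decrease} bounds both the
progress and the length of the update:
\[
\rho(y)^2\le(1-2/R)\rho^2\qquad\text{and}\qquad
\|y-x\|\le\rho^2/\|d\|\le2K\rho .
\]
The first claim follows since $\rho(x')\le\rho(y)$.

If a minor cycle moves from $w$ to $w'$, then $w'-w$ is a multiple of a
cycle-free vector. Both $Aw$ and $Aw'$ are within distance $\rho$ of $Ax^*$ by
\eqref{eq:growth}, and so Lemma~\ref{lem:circuit} gives
$\|w'-w\|\le\|w'-w\|_p\le2K\rho$. The major cycle therefore consists of at most
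$n+1\le2n$ steps, each of length at most $2K\rho$.
\end{proof}

\subsection{Counting the major cycles}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x^1,\dots,x^T=x^*$ be the stable points that end the major cycles, and let
$\rho_t:=\rho(x^t)$. For $t<T$ we have $z^{x^t}\ne\zero$, and so $\rho_t>0$ by
\eqref{eq:decrease}. With the run fixed, renumber the variables so that
\[
x^*(1)\ge x^*(2)\ge\dots\ge x^*(n).
\]
Define the \emph{label} of $t\in\{1,\dots,T-1\}$ as the smallest index $i$ with
$g^{x^t}(i)\ne0$. The residual $Ax^t-b$ is then orthogonal to
$A^1,\dots,A^{i-1}$ but not to $A^i$, so $A^i$ is not in the span of the
preceding columns. Hence there are at most $m$ different labels.

We claim that if $t$ has label $i$, then
\begin{equation}\label{eq:window}
\frac{\rho_t}{2n\|A\|}\le x^*(i)\le4nKR\,\rho_t .
\end{equation}
For the upper bound, note that $x^t(i)=0$, because the gradient at a stable
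point vanishes on its support. By Lemma~\ref{lem:cycle},
\[
x^*(i)\le\|x^*-x^t\|\le4nK\sum_{s=t}^{T-1}\rho_s
\le4nK\rho_t\sum_{k\ge0}(1-1/R)^k=4nKR\,\rho_t .
\]
For the lower bound, let $z=z^{x^t}$. This vector is zero before position $i$,
and $\|z\|_\infty\le\|d\|\le\|A\|\rho_t$ by \eqref{eq:decrease}. Using
\eqref{eq:convex} and the order of the variables,
\[
\rho_t^2\le2\pr{z}{x^*}\le2n\|A\|\rho_t\cdot x^*(i).
\]
This proves \eqref{eq:window}.

If $s<t$ have the same label, then Lemma~\ref{lem:cycle} and \eqref{eq:window}
give
\[
e^{(t-s)/R}\le\rho_s/\rho_t\le8n^2K\|A\|R\le(nR)^2 .
\]
So each label occurs at most $1+2R\ln(nR)$ times, and
\[
T\le1+m\bigl(1+2R\ln(nR)\bigr).
\]
We have $R=8m^2\kappa^2\|A\|^2$ for projected gradient updates and
$R=8m^3\kappa^2\|A\|^2$ for coordinate updates. In both cases
$\ln(nR)=O(\log(n+\kappa))$ by \eqref{eq:normA}. This gives the bounds on major
cycles, and Lemma~\ref{lem:finite} gives those on minor cycles.
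\end{proof}

\section{Concluding Remarks}

Two refinements can be read off from the proof. First, cycle-freeness of $\Psi$
was used once, to bound the length of a minor step. Suppose that we only know
$\|\Psi(x)-x\|\le\Gamma\|A\Psi(x)-Ax\|$ for all $x\ge\zero$. The second bound
of Lemma~\ref{lem:cycle} becomes $2(K+n\Gamma)\rho(x)$, and
Theorem~\ref{thm:main} holds with $\log(n+\kappa+\Gamma)$ in place of
$\log(n+\kappa)$.

Second, for the Lawson--Hanson algorithm the number of columns can be removed
from the bound. With coordinate updates, \eqref{eq:decrease} holds with
$\|A\|$ replaced by $L:=\max_j\|A^j\|$, and $1/\kappa\le L\le\sqrt m\,\kappa$.
After this replacement, $n$ serves only as a bound on the support sizes of the
iterates. Starting from $\zero$, the columns in the support remain linearly
independent, since the residual at a stable point is orthogonal to them but not
to the entering column (cf.\ \cite[Lemma 3.3]{FKV}). We may therefore replace
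$n$ by $m$, which gives $O(m^4\kappa^2L^2\log(m+\kappa))$ major and minor
cycles.

Like the main theorem of \cite{FKV}, our result concerns instances without
upper bounds on the variables. We have not analyzed the capacitated version of
the framework.

\end{document}
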